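# Sharp Leading Constants for Smoothed Online Convex Optimization with Delayed Feedback on Symmetric Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang *et al.* [2025] bound the dynamic regret with switching cost under delayed feedback by $O(\sqrt{dT(P_T+1)})$, and by $O(\sqrt{S(P_T+1)})$ if gradients arrive in order. Here $d$ is the maximum delay, $S$ the sum of delays and $P_T$ the path-length. We sharpen both bounds to the level of the leading constant. For convex losses with gradient norms at most $G$, a domain of radius $R$ and a switching weight $\lambda$, let $\Lambda=G^2(2S-T)+2\lambda GT$. Our algorithm takes time-stamped gradients in any order, does not know $T$, $S$ or $P_T$, and has regret at most

$$\sqrt{2RP_T\Lambda}+O\Big(R\sqrt{\Lambda\ln\ln(16+P_T/R)}\Big).$$

On origin-symmetric domains of any dimension, and in the worst case over delays with sum $S$, neither term can be improved. The first is the minimax value up to a factor $1+o(1)$ whenever $P_T/R\to\infty$ and this term is $o(RGT)$. The second is, up to a constant, the price of not knowing the path-length. For a known maximum delay, in the corresponding regime, a second algorithm is asymptotically within a factor $\sqrt{5/4}$ of minimax. It is asymptotically minimax when $d=1$ or when $\lambda/(Gd)$ tends to $0$ or $\infty$.

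## 1 Introduction

Smoothed online convex optimization (SOCO) models sequential decisions that are costly to change. In round $t\in[T]$, a player picks $x_t$ from a convex set $\mathcal X\subseteq\mathbb R^n$. It pays a convex hitting cost $f_t(x_t)$ and a switching cost $\lambda\|x_t-x_{t-1}\|$, where $\lambda\ge0$ and $x_0=0$. Its performance against comparators $u_1,\dots,u_T\in\mathcal X$ is the dynamic regret with switching cost,

$$\mathrm{Reg}=\sum_{t=1}^T\big(f_t(x_t)+\lambda\|x_t-x_{t-1}\|-f_t(u_t)\big).$$

Bounds are expressed through the path-length $P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|$.

Under delayed feedback, the gradient $g_t=\nabla f_t(x_t)$ and its index $t$ reach the player at the end of round $t+d_t-1$, where $d_t\ge1$. Write $S=\sum_td_t$ and $d=\max_td_t$. For $\lambda=1$, gradient bound $G$ and diameter $D$, the algorithm Smelt-DOGD of Yang *et al.* [2025] guarantees

$$\mathrm{Reg}=O\Big(\sqrt{S(P_T+1)}+\min\{DGT,\,2dGP_T\}\Big).\tag{1}$$

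The second term disappears when gradients arrive in order. The algorithm is tuned with advance knowledge of the cumulative delay. Qiu *et al.* [2026] have since obtained the dependence on $S$ for delayed dynamic regret without the in-order assumption, up to logarithmic factors.

These results describe orders of growth. They do not identify the minimax value, and so cannot tell whether adapting to an unknown path-length costs anything. To our knowledge, the leading constant was unknown even without delays and switching costs.

We show that, for a domain of radius $R$, the relevant quantity is

$$\Lambda=G^2(2S-T)+2\lambda GT.$$

Our upper bounds hold for general convex domains. Our lower bounds require the domain to contain two opposite points of norm $R$.

- **Upper bound.** One deterministic algorithm attains $\sqrt{2RP_T\Lambda}+O(R\sqrt{\Lambda\ln\ln(16+P_T/R)})$ for all horizons, delays and comparators (Theorem 2).
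- **The leading constant is optimal.** In the worst case over delays with sum at most $S$, the minimax regret for path budget $P$ is $(1+o(1))\sqrt{2RP\Lambda}$, provided $P/R\to\infty$ and this value is $o(RGT)$ (Corollary 1).
- **The iterated logarithm is necessary.** A player who knows $P$ exceeds the leading term by at most $R\sqrt\Lambda$. On long horizons, a player who must handle all $P_T\le\bar P$ can be forced to exceed it by $\Omega(R\sqrt{\Lambda\ln\ln(\bar P/R)})$ (Theorem 5).
- **Maximum delay.** When $d$ and $T$ are known, an averaging method improves on the substitution $S\le dT$ by a factor of up to $\sqrt2$ (Theorem 3). Its leading constant is optimal, for example, when $\lambda$ and $G$ are fixed and $d\to\infty$.

## 2 Related Work

We review the three lines of work that meet in this problem, and the sources of our techniques.

### 2.1 Dynamic Regret

Zinkevich [2003] introduced path-length bounds for online gradient descent (OGD). Zhang *et al.* [2018] obtained the optimal order $\sqrt{T(P_T+1)}$ by aggregating learning rates. Exact minimax values are known for static regret [Abernethy *et al.*, 2008].

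We aggregate learning rates along a tree, as in algorithmic chaining [Gaillard and Gerchinovitz, 2015; Cesa-Bianchi *et al.*, 2017]. The comparator in our lower bounds is the one behind the truncated variation of a path. Łochowski and Miłoś [2013] proved a law of large numbers and a central limit theorem for that functional on diffusions, and the variance $1/3$ in Section 4.5 appears there.

### 2.2 Smoothed Online Convex Optimization

SAder [Zhang *et al.*, 2021; 2026] attains the order $\sqrt{T(P_T+1)}$ with switching cost by adding each expert's movement to its loss. We use this device too. Zhao *et al.* [2023] obtain a square-root dependence on $\lambda$. Qiu *et al.* [2026] and Jacobsen *et al.* [2026] allow time-varying weights, with bounds that contain logarithmic factors.

Our adversary uses persistent random signs, whose predictability is exactly cancelled by the switching cost. This idea comes from Kusuoka's [1995] analysis of option replication under transaction costs.

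### 2.3 OCO with Delayed Feedback

Weinberger and Ordentlich [2002] introduced the lower-bound technique of repeating a loss until its feedback arrives. Quanrud and Khashabi [2015] proved $O(\sqrt S)$ static regret. Skipping very late gradients can improve such bounds on particular delay sequences [Ryabchenko *et al.*, 2026], so we do not claim that $\Lambda$ is optimal for every sequence.

The closest explicit constants are those of Wan *et al.* [2025], for $\lambda=0$. Their upper bound under in-order arrivals has leading term $3G\sqrt{RP_TS}$, and their lower bound in the sublinear regime is $\frac14G\sqrt{RP_TdT}$. For constant delays these differ by a factor of $12$. Corollary 1 shows that the correct coefficient there is $\sqrt2$.

## 3 Main Results

We state the assumptions, give the two algorithms with their guarantees, and then turn to lower bounds. All proofs are in Section 4.

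### 3.1 Assumptions

**Assumption 1 (Convexity).** Every $f_t$ is convex on $\mathcal X$.

**Assumption 2 (Bounded gradients).** $\|\nabla f_t(x)\|\le G$ for all $t$ and all $x\in\mathcal X$.

**Assumption 3 (Bounded domain).** $\mathcal X$ is closed and convex, contains $0$, and lies in the ball of radius $R$ around $0$.

The assumptions of Yang *et al.* [2025] give these with $R=D$. The next one is used only for lower bounds.

**Assumption 4 (Opposite points).** $\mathcal X$ contains $Re$ and $-Re$ for some unit vector $e$.

Every origin-symmetric convex body of diameter $D$ satisfies Assumptions 3 and 4 with $R=D/2$.

The player knows $G$, $R$ and $\lambda$. From here on, $O(\cdot)$ and $C$ hide only absolute constants. Replacing $x$ by $x/R$, $f_t$ by $f_t/(GR)$ and $\lambda$ by $\lambda/G$ reduces the problem to $G=R=1$. **We state results in the original units, but write algorithms and proofs for $G=R=1$.**

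Let $m_t$ be the number of earlier gradients still missing at the start of round $t$. Gradient $s$ is counted in at most $d_s-1$ rounds, so

$$\Lambda_t:=\sum_{s\le t}(1+2\lambda+2m_s)\le\Lambda\qquad(t\le T).\tag{2}$$

The player knows $\Lambda_t$ before choosing $x_t$.

### 3.2 Chained Replay OGD

The second term of (1) comes from applying gradients in their order of arrival. Our experts put each late gradient back in its original position and recompute. Related forms of revision appear in McMahan and Streeter [2014] and Korotin *et al.* [2020].

**Expert-algorithm.** An expert has a learning rate $\eta$ and a closed convex set $\mathcal K$ that contains $0$ and lies in the unit ball.

> **Algorithm 1: Replay OGD**
>
> Let $s_1<\dots<s_k$ be the indices of the gradients received so far.
> 1. Set $y=0$.
> 2. For $i=1,\dots,k$, set $y\leftarrow\Pi_{\mathcal K}[y-\eta g_{s_i}]$.
> 3. Output $y$.

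**Theorem 1.** *Under Assumptions 1–3, for all delays and comparators, Replay OGD with $\mathcal K=\mathcal X$ satisfies*

$$\mathrm{Reg}\le\frac{R^2+2RP_T}{2\eta}+\frac{\eta\Lambda}{2}.$$

**Remark 1.** If $\Lambda$ and a budget $P\ge P_T$ are known, tuning $\eta$ gives $\sqrt{(R^2+2RP)\Lambda}\le\sqrt{2RP\Lambda}+R\sqrt\Lambda$.

**Meta-algorithm.** A grid of learning rates with ratio two loses a constant factor in this bound. We use a much finer grid. Experts with nearby rates stay close to each other, which makes it cheap to aggregate them along a tree.

Gradients are processed one at a time. Every node holds a point, and $y_t$ denotes that point at the start of round $t$. When the gradient $\tilde g_t$ of round $t$, defined in Algorithm 2, is processed, the node reports a *charge* $s_t$ that bounds its movement. It also reports the loss

$$\ell_t=\langle\tilde g_t,y_t\rangle+\lambda s_t.$$

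A leaf runs Replay OGD on the unit ball and has charge $\eta$.

An internal node has parameters $a,q>0$ and a distribution $p$ over its children $c$, initially equal to a prior $\pi$. Its point is the $p$-average of their points. On processing $\tilde g_t$, it sets

$$s_t=\sum_cp_cs_t^c+\gamma a^2\quad\text{and then}\quad p_c\leftarrow\frac{p_ce^{-\gamma\ell_t^c}}{\sum_{c'}p_{c'}e^{-\gamma\ell_t^{c'}}},\qquad\gamma=\frac{q}{a\sqrt V}.\tag{3}$$

Here $V>(1+2\lambda)^2$ is a budget. Let $N$ be the least integer with $4^N\ge2\sqrt V/(1+2\lambda)$. The tree for $V$ is built as follows.

- *Leaves.* Leaf $i\in\{1,\dots,2^{N+1}-1\}$ has rate $\eta_i=i^2/\sqrt V$.
- *Bands.* Band $l\in\{0,\dots,N\}$ is the complete binary tree on the ordered leaves $2^l,\dots,2^{l+1}-1$. Its internal nodes at depth $k\ge0$ have a uniform prior, $a=36\cdot2^{-k/2}$ and $q=1$.
- *Groups.* Group $j\ge1$ is the parent of the bands with $(j-1)^2\le\ln(l+1)<j^2$. It has a uniform prior, $a=80$ and $q=j$.
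- *Root.* The root is the parent of the nonempty groups. It has $\pi_j\propto2^{-j}$, $a=400$ and $q=1$.

> **Algorithm 2: Chained Replay OGD**
>
> For $V=1,4,16,\dots$, the rounds with $V/4<\Lambda_t\le V$ form an epoch. If $V\le(1+2\lambda)^2$, play $0$ throughout it. Otherwise start a new tree and, in each round $t$ of the epoch:
> 1. Play $x_t=\Pi_{\mathcal X}[y_t]$, where $y_t$ is the root's point. Let $\nu_t$ be the unit vector along $y_t-x_t$, or $0$ if $y_t=x_t$.
> 2. For each arriving $g_s$ with $s$ in this epoch, form $\tilde g_s=g_s+\max\{0,-\langle g_s,\nu_s\rangle\}\nu_s$ and process it from the leaves upward.

The surrogate $\tilde g_s$ is due to Cutkosky [2020] and is also used by Yang *et al.* [2025].

**Theorem 2.** *Under Assumptions 1–3, for all horizons, delays and comparators, Chained Replay OGD satisfies*

$$\mathrm{Reg}\le\sqrt{2RP_T\Lambda}+CR\sqrt{\Lambda\ln\ln(16+P_T/R)}.$$

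**Remark 2.** In the setting of (1), this gives the order $\sqrt{S(P_T+1)}$ with no in-order assumption, no knowledge of the delays and no logarithmic factor. The algorithm projects onto $\mathcal X$ once per round and runs in polynomial time. It does more arithmetic than Smelt-DOGD, since it replays gradients at $O(V^{1/4})$ leaves.

### 3.3 Averaged Delayed OGD

Substituting $S\le dT$ into $\Lambda$ gives the coefficient $2d-1$, whereas the lower bound below has $d$. Running $d$ interleaved copies of OGD recovers $d$, but switching among the copies is expensive. We couple them by averaging. An update of this form was used for delayed optimization by Feyzmahdavian *et al.* [2014].

**Expert-algorithm.** Hold $g_t$ until the end of round $t+d-1$. For a parameter $\tau\ge0$, set $y_1=0$, $z_t=0$ for $t\le0$, and

$$z_t=\Pi_{\mathcal K}[y_t-(d+\tau)\eta g_t],\qquad y_{t+1}=\frac{\tau y_t+z_{t-d+1}}{\tau+1}.\tag{4}$$

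In the original units, define

$$\Gamma(\tau)=(d+\tau)\Big(G^2+\frac{\lambda^2}{\tau(\tau+1)}\Big),\qquad\Gamma=\min_{\tau\ge\lambda/G}\Gamma(\tau),$$

where the fraction is read as $0$ if $\lambda=0$.

**Meta-algorithm.** Run (4) with $\mathcal K=\mathcal X$, the minimizing $\tau$, and rates $\eta_i=i^2/\sqrt{\Gamma T}$ for $1\le i\le\lceil(4T)^{1/4}\rceil$. Each expert's charge is its actual movement. Combine the experts with one node (3), using $\tilde g_t=g_t$, $\pi_i\propto i^{-2}$, $a=4$, $q=1$ and $V=2\Gamma T$. Play the point of that node.

**Theorem 3.** *Under Assumptions 1–3, if $T$ and a bound $d$ on all delays are known, this algorithm satisfies, for all comparators,*

$$\mathrm{Reg}\le\sqrt{2RP_T\Gamma T}+CR\sqrt{\Gamma T}\,\ln(2+P_T/R).$$

### 3.4 Lower Bounds

Call an interval $I$ of rounds *blind* if $t+d_t-1\ge\max I$ for all $t\in I$. The delays are *batched* along a partition into intervals if equality holds throughout each interval. For batches of lengths $b_j$, we have $\sum_jb_j^2=2S-T$.

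The lower bounds apply to randomized players who know the horizon and all delays. The losses are linear, satisfy Assumption 2 and are fixed in advance.

**Theorem 4.** *Under Assumptions 3 and 4, fix any delays and any partition of $[T]$ into blind intervals of lengths $b_1,\dots,b_J$. Put*

$$\Lambda_0=G^2\sum_jb_j^2+2\lambda GT,\qquad c=G\max_jb_j+2\lambda.$$

*For every $P\ge0$ and every player, there are losses and comparators with $P_T\le P$ such that*

$$\mathbb E\,\mathrm{Reg}\ge\sqrt{2RP\Lambda_0}-C\big(R\sqrt{\Lambda_0}+cP\big).$$

Let $\mathcal V_{\rm sum}$ be the minimax regret for path budget $P$, in the worst case over delays with sum at most $S$, where $S\ge T$. Define $\mathcal V_{\max}$ in the same way for delays at most $d$. Put $\Gamma_0=G^2d+2\lambda G$.

**Corollary 1.** *Under Assumptions 1–4, let the parameters vary so that $P/R\to\infty$.*

*(a) If $\sqrt{RP\Lambda}=o(RGT)$, then $\mathcal V_{\rm sum}=(1+o(1))\sqrt{2RP\Lambda}$.*

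*(b) If $\sqrt{RP\Gamma_0T}=o(RGT)$, then*

$$(1-o(1))\sqrt{2RP\Gamma_0T}\le\mathcal V_{\max}\le(1+o(1))\sqrt{2RP\Gamma T}.$$

*We always have $\Gamma\le\frac54\Gamma_0$. Moreover, $\Gamma=\Gamma_0$ if $d=1$ or $\lambda=0$, and $\Gamma/\Gamma_0\to1$ if $\lambda/(Gd)$ tends to $0$ or $\infty$.*

**Theorem 5.** *Under Assumptions 3 and 4, fix $G,R,\lambda$, a batch length $b\ge1$ and $\varepsilon>0$. Let $\bar P$ be sufficiently large, and then let $T$ be a sufficiently large multiple of $b$. Under batches of length $b$, every player faces some losses and comparators with $P_T\le\bar P$ and*

$$\mathbb E\,\mathrm{Reg}\ge\sqrt{2RP_T\Lambda}+\big(\sqrt{2/3}-\varepsilon\big)R\sqrt{\Lambda\ln\ln(\bar P/R)}.$$

**Remark 3.** No player can meet the tuned bound of Remark 1 for all path-lengths at once, even when $b=1$ and $\lambda=0$. The iterated logarithm in Theorem 2 cannot be replaced by a nondecreasing function of smaller order.

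## 4 Theoretical Analysis

Throughout this section, $G=R=1$.

### 4.1 Proof of Theorem 1

We first analyze (4), which includes OGD as a special case.

**Lemma 1.** *Suppose $\tau>0$ or $\lambda=0$. For any $\|g_t\|\le1$ and $u_t\in\mathcal K$, recursion (4) satisfies*

$$\sum_{t=1}^T\big(\langle g_t,y_t-u_t\rangle+\lambda\|y_{t+1}-y_t\|\big)\le\frac{1+2P_T}{2\eta}+\frac{\eta\Gamma(\tau)T}{2}.$$

*Proof.* Put $\theta=(d+\tau)\eta$, $\delta_t=\|y_{t+1}-y_t\|$ and

$$\Phi_t(u)=(\tau+1)\|y_t-u\|^2+\sum_{s=t-d+1}^{t-1}\|z_s-u\|^2-(d+\tau)\|u\|^2.$$

The averaging step gives

$$(\tau+1)\|y_{t+1}-u\|^2=\tau\|y_t-u\|^2+\|z_{t-d+1}-u\|^2-\tau(\tau+1)\delta_t^2.$$

Hence, for $u\in\mathcal K$,

$$\begin{aligned}\Phi_{t+1}(u)-\Phi_t(u)&=\|z_t-u\|^2-\|y_t-u\|^2-\tau(\tau+1)\delta_t^2\\&\le-2\theta\langle g_t,y_t-u\rangle+\theta^2-\tau(\tau+1)\delta_t^2.\end{aligned}$$

Rearranging, adding $\lambda\delta_t$ and maximizing the quadratic in $\delta_t$ yields

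$$\langle g_t,y_t-u_t\rangle+\lambda\delta_t\le\frac{\Phi_t(u_t)-\Phi_{t+1}(u_t)}{2\theta}+\frac{\eta\Gamma(\tau)}2.$$

Each $\Phi_t$ is affine and $2(d+\tau)$-Lipschitz. Also $\Phi_1=0$, and $\Phi_{T+1}\ge-(d+\tau)$ on $\mathcal K$. The numerators therefore sum to at most $(d+\tau)(1+2P_T)$. ∎

Inserting one gradient into Algorithm 1 changes the iterate at that position by at most $\eta$. All later steps are nonexpansive, so the output also changes by at most $\eta$. In particular, the total movement is at most $\eta T$.

Let $y_t^*$ be the output when all of $g_1,\dots,g_{t-1}$ are present. Then $\|y_t-y_t^*\|\le\eta m_t$. The sequence $y_t^*$ is OGD, so Lemma 1 applies to it with $d=1$ and $\tau=\lambda=0$. We obtain

$$\sum_t\big(\langle g_t,y_t-u_t\rangle+\lambda\eta\big)\le\frac{1+2P_T}{2\eta}+\frac\eta2\sum_t(1+2\lambda+2m_t).\tag{5}$$

This holds for every realized sequence of vectors of norm at most one. Convexity and (2) give Theorem 1. ∎

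### 4.2 Proof of Theorem 2

The next lemma bounds the distance between two experts uniformly over time.

**Lemma 2.** *Let $y,y'$ be the outputs of Algorithm 1 on the unit ball, with the same gradients and rates $\eta\ge\eta'$. If $r=\eta'/\eta$, then*

$$\|y-y'\|\le\sqrt{1-r^2}+1-r.$$

*Proof.* The scaled iterates $z=y/\eta$ and $z'=y'/\eta'$ are translated by the same vector in each step. They are then projected onto the balls of radii $h=1/\eta$ and $h'=1/\eta'\ge h$. We show by induction that $\|z-z'\|^2\le h'^2-h^2$.

Translation preserves the distance, and projecting both points onto the larger ball does not increase it. Call the resulting points $v$ and $v'$. It remains to replace $v$ by its projection $w$ onto the smaller ball. We may assume $\|v\|>h$, so that $\|w\|=h$ and $v-w$ is a positive multiple of $w$.

- If $\langle w,v'\rangle\le h^2$, then $\langle v-w,v'-w\rangle\le0$, so $\|w-v'\|\le\|v-v'\|$.
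- Otherwise, $\|w-v'\|^2=h^2-2\langle w,v'\rangle+\|v'\|^2\le h'^2-h^2$.

This completes the induction. Finally, $\|y-y'\|\le\eta'\|z-z'\|+(\eta-\eta')\|z\|$. ∎

In the analysis, gradients still missing at the end of a run are processed after its last round. This changes no decision.

**Lemma 3.** *Consider a node (3) in a run with $\sum_t(1+2\lambda+2m_t)\le V$. Suppose that each child moves by at most its charge, that the children's points always have diameter at most $a$, and that their losses for each $t$ differ by at most $a$. Then the node moves by at most its charge, and for every child $c$,*

$$\sum_t\ell_t\le\sum_t\ell_t^c+a\sqrt V\Big(q+\frac{\ln(1/\pi_c)}q\Big).$$

*Proof.* Along the path $p^\alpha_c\propto p_ce^{-\alpha\gamma\ell^c_t}$, $\alpha\in[0,1]$, the derivative has $\ell_1$-norm at most $\gamma a$. One weight update therefore shifts the average of any points of diameter $a$ by at most $\gamma a^2$. This proves the claim about movement.

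Let $\hat p_t$ be the weights just before $\tilde g_t$ is processed. Let $n_t$ count the updates between the start of round $t$ and that moment. Then

$$\ell_t\le\sum_c\hat p_{t,c}\,\ell_t^c+\gamma a^2(n_t+\lambda).$$

If $\tilde g_t$ is the $\sigma(t)$-th gradient processed, then $n_t=(\sigma(t)-1)-(t-1-m_t)$. Since $\sigma$ is a permutation, $\sum_tn_t=\sum_tm_t$.

In processing order, $\hat p_t$ is ordinary Hedge. For $T'$ loss vectors of range $a$, its regret to $c$ is at most $\ln(1/\pi_c)/\gamma+\gamma a^2T'/8$ [Cesa-Bianchi and Lugosi, 2006]. The total excess is thus at most $\ln(1/\pi_c)/\gamma+\gamma a^2V$. ∎

**The tree meets the hypotheses.** By the choice of $N$ and $V$,

$$4^N<\frac{8\sqrt V}{1+2\lambda},\qquad\lambda\eta_i\le16,\qquad\frac{\lambda}{\sqrt V}<\frac12.$$

Any two rates below a band node of depth $k$ have ratio $r\ge(1-2^{-k})^2$. By Lemma 2, the corresponding leaves, and hence their convex hull, have diameter at most $4\cdot2^{-k/2}$.

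The charge of each child of this node is an average of these rates plus a constant common to both children. After multiplication by $\lambda$, the two charges differ by at most $32\cdot2^{-k}$. So $a=36\cdot2^{-k/2}$ is valid.

These values of $a$ sum to less than $124$ along any path. Every band therefore has $\lambda s_t\le16+62=78$, and $a=80$ is valid for groups. Since $j\le4^N$, every group has $\lambda s_t\le78+320$, and $a=400$ is valid for the root.

Apply Lemma 3 along the path to leaf $i$. Its group satisfies $j\le1+\sqrt{\ln(1+\log_2i)}$, so

$$\sum_t\ell_t^{\rm root}\le\sum_t\ell_t^i+O(j\sqrt V)=\sum_t\ell_t^i+O\Big(\sqrt{V\ln\ln(16+i)}\Big).\tag{6}$$

**One epoch.** Let the epoch have $T_V$ rounds and internal path-length $P_V$. Let $W_V\le V$ be the sum of $1+2\lambda+2m_t$ over its rounds. Counting only the missing gradients of this epoch can only decrease $m_t$, so (5) and (6) apply.

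By construction, $\|\tilde g_t\|\le1$ and $\langle\tilde g_t,\nu_t\rangle\ge0$. The projection property gives $\langle\nu_t,x_t-u_t\rangle\ge0$. Thus

$$\langle g_t,x_t-u_t\rangle\le\langle\tilde g_t,x_t-u_t\rangle\le\langle\tilde g_t,y_t-u_t\rangle.$$

Projection does not increase movement, and returning to $0$ after the epoch costs at most $\lambda\le\sqrt V$. The regret of the epoch is therefore at most

$$\sum_t\big(\ell_t^{\rm root}-\langle\tilde g_t,u_t\rangle\big)+\sqrt V.$$

To select a leaf, put

$$A=1+2P_V,\quad W=\max\{W_V,V/A\},\quad\eta_*=\sqrt{A/W},\quad i=\Big\lceil(\eta_*\sqrt V)^{1/2}\Big\rceil.$$

Then $1\le\eta_*\sqrt V\le A$ and $0\le\eta_i-\eta_*\le2i/\sqrt V$. If leaf $i$ exists, (5) bounds its loss minus the comparator's by

$$\frac A{2\eta_i}+\frac{\eta_iW}2=\sqrt{AW}+\frac{W(\eta_i-\eta_*)^2}{2\eta_i}\le\sqrt{AW}+2\sqrt V.\tag{7}$$

If it does not exist, then $\eta_*>2/(1+2\lambda)$, so $\sqrt{AW}=\eta_*W\ge2T_V$. In that case leaf $1$ meets the same bound, because its excess loss is at most $2T_V+\lambda T_V/\sqrt V$.

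Since $\sqrt{AW}\le\sqrt{2P_VW_V}+\sqrt V$, the regret of the epoch is at most

$$\sqrt{2P_VW_V}+O\Big(\sqrt{V\ln\ln(16+P_T)}\Big).$$

An epoch in which the player stays at $0$ has regret at most $T_V\le V/(1+2\lambda)\le\sqrt V$.

**Summing over epochs.** By Cauchy–Schwarz and (2), $\sum_V\sqrt{2P_VW_V}\le\sqrt{2P_T\Lambda}$. Also $\sum_V\sqrt V\le4\sqrt\Lambda$. This proves Theorem 2. ∎

### 4.3 Proof of Theorem 3

An expert (4) moves only when a gradient is released, and then by at most $2/(\tau+1)$. For gradients processed after round $T$, freeze the experts and give them charge zero.

Since $\tau\ge\lambda$, the experts' losses differ by at most $4$. Also

$$\sum_t(1+2\lambda+2m_t)\le2(d+\lambda)T\le2\Gamma T.$$

Lemma 3 therefore bounds the excess over expert $i$ by $O(\sqrt{\Gamma T}\ln(1+i))$.

Take $i=\lceil(1+2P_T)^{1/4}\rceil$, which is available because $1+2P_T\le4T$. By Lemma 1 and the calculation in (7), with $\Gamma T$ in place of both $W$ and $V$, this expert's loss exceeds the comparator's by at most $\sqrt{(1+2P_T)\Gamma T}+2\sqrt{\Gamma T}$. Convexity completes the proof. ∎

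### 4.4 Proofs of Theorem 4 and Corollary 1

For $v\in[-1,1]^J$, write $\mathrm{TV}(v)=\sum_{j=2}^J|v_j-v_{j-1}|$.

**The losses.** Let $\xi_0,\dots,\xi_J\in\{\pm1\}$ be a Markov chain with $\xi_0$ uniform and

$$\mathbb E[\xi_j\mid\xi_{j-1}]=\frac{\lambda}{b_j+\lambda}\,\xi_{j-1}.$$

Use $f_t(x)=-\xi_j\langle e,x\rangle$ throughout interval $j$. The variables

$$\Delta_j=(b_j+\lambda)\xi_j-\lambda\xi_{j-1}$$

are martingale differences with $|\Delta_j|\le c$. Their conditional variances are $b_j^2+2\lambda b_j$, which sum to $\Lambda_0$. Summation by parts gives

$$\Big|\sum_jb_j\xi_jv_j-\sum_j\Delta_jv_j\Big|\le\lambda\big(1+|v_1|+\mathrm{TV}(v)\big).\tag{8}$$

First let $v_j$ be the average of $\langle e,x_t\rangle$ over interval $j$. By blindness, it depends only on earlier signs and the player's randomness, so $\mathbb E\sum_j\Delta_jv_j=0$. Moreover, $|v_1|+\mathrm{TV}(v)$ is at most the player's movement: choose a uniformly random round in each interval and apply Jensen's inequality. By (8), the player's expected total cost is at least $-\lambda$.

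Next let $v$ be any function of the signs with $\mathrm{TV}(v)\le P$, and use the comparator $v_je$ in interval $j$. Applying (8) again,

$$\mathbb E\,\mathrm{Reg}\ge\mathbb E\sum_j\Delta_jv_j-\lambda(3+P).\tag{9}$$

**The comparator.** Put $h=\sqrt{\Lambda_0/(2P)}$. If $P<1$ or $c>h$, the claimed bound is nonpositive for $C\ge2$, and zero losses suffice. So assume $P\ge1$ and $c\le h$.

Set $z_0=h$, and let $z_j$ be $z_{j-1}+\Delta_j$ clipped to $[-h,h]$. Define

$$r_j=z_{j-1}+\Delta_j-z_j,\qquad L=\sum_j|r_j|.$$

Note that $|r_j|\le c$. Let $\epsilon_j$ be the sign of the last nonzero $r_i$ with $i\le j$, or $1$ if there is none. Let $K$ be the number of $j$ with $\epsilon_j\ne\epsilon_{j-1}$.

Put $v_0=1$. For $j\ge1$, let $v_j$ be the sign of the first nonzero $r_i$ with $i\ge j$, or $\epsilon_J$ if there is none. Exactly $K$ indices $j\ge0$ have $v_j\ne v_{j+1}$, and each of them has $z_j=hv_j$. Thus $\mathrm{TV}(v)\le2K$, and summation by parts gives

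$$\sum_j\Delta_jv_j=L+\sum_jv_j(z_j-z_{j-1})\ge L+2hK-2h.\tag{10}$$

**Concentration of $L$ and $K$.** Summing the identity $(z_{j-1}+\Delta_j)^2=z_j^2+2h|r_j|+r_j^2$ shows that $A_1=\sum_j(\Delta_j^2+2z_{j-1}\Delta_j)$ satisfies

$$-h^2\le A_1-2hL\le cL.$$

Next put $w_j=h-\epsilon_jz_j\in[0,2h]$, so that $w_0=0$. The difference $(w_{j-1}-\epsilon_{j-1}\Delta_j)^2-w_j^2$ equals $(2h+|r_j|)^2$ if $\epsilon_j\ne\epsilon_{j-1}$, and $r_j^2$ otherwise. Hence $A_2=\sum_j(\Delta_j^2-2\epsilon_{j-1}w_{j-1}\Delta_j)$ satisfies

$$0\le A_2-4h^2K\le4h^2+cL+4hcK.$$

Both $A_1$ and $A_2$ have mean $\Lambda_0=2h^2P$. By orthogonality of martingale differences, their standard deviations are at most $(c+4h)\sqrt{\Lambda_0}\le5h\sqrt{\Lambda_0}$.

The two left-hand inequalities give $\mathbb EL\le2hP$ and $\mathbb EK\le P/2$. Substituting these into the right-hand inequalities, and using $h\le\sqrt{\Lambda_0}$, gives

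$$\mathbb E|L-hP|+h\,\mathbb E|2K-P|=O(\sqrt{\Lambda_0}+cP).$$

Multiply $v$ by $\min\{1,P/(2K)\}$, so that $\mathrm{TV}(v)\le P$. By (10), the rescaled sequence satisfies

$$\sum_j\Delta_jv_j\ge2hP-|L-hP|-2h|2K-P|-2h.$$

Now $2hP=\sqrt{2P\Lambda_0}$ and $\lambda(3+P)\le2cP$. So (9) gives the claimed bound on average over the signs, and hence for some fixed sequence of signs. ∎

**Proof of Corollary 1.** The upper bounds follow from Theorems 2 and 3.

For (a), let $b=\lceil2S/T-1\rceil$. Use $k$ batches of length $b$ followed by singletons, where $k$ is maximal subject to $kb\le T$ and $T+kb(b-1)\le2S-T$. The delays sum to at most $S$, and maximality gives $\Lambda-b^2\le\Lambda_0\le\Lambda$. Also $c\le b+2\lambda\le2\Lambda/T$. For $P\ge1$, Theorem 4 yields

$$\mathcal V_{\rm sum}\ge\sqrt{2P\Lambda}-O(\sqrt\Lambda+P\Lambda/T).$$

Both error terms are $o(\sqrt{P\Lambda})$ in the stated regime.

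For (b), take all delays equal to $d$ and use intervals of length $d$, the last possibly shorter. Then $\Gamma_0T-d^2\le\Lambda_0\le\Gamma_0T$ and $c\le\Gamma_0$, and the same argument applies.

It remains to compare $\Gamma$ with $\Gamma_0$. If $\lambda=0$, both equal $d$. Otherwise $\Gamma(\tau)\ge d+\tau+\lambda^2/\tau\ge\Gamma_0$, and three choices of $\tau$ give the rest.

- $\tau=2\lambda$ gives $\Gamma\le\frac54\Gamma_0$.
- $\tau=\lambda$ gives $\Gamma\le\Gamma_0+d$, and $\Gamma=\Gamma_0$ when $d=1$.
- For $\lambda\le d$, $\tau=(d\lambda^2)^{1/3}$ gives $\Gamma\le d\,(1+(\lambda/d)^{2/3})^2$. ∎

### 4.5 Proof of Theorem 5

The comparator's gain fluctuates almost independently at widely separated values of $h$. We let the comparator pick the most favorable one.

**Reduction to Brownian motion.** For a path $\omega$ on $[0,1]$, define

$$\Psi(\omega)=\sup_v\Big\{\int_0^1v\,d\omega-\sqrt{2\,\mathrm{TV}(v)}\Big\}.$$

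The supremum is over step functions $v:[0,1]\to[-1,1]$ with $\mathrm{TV}(v)\le\bar P$. The functional $\Psi$ is nonnegative. By summation by parts, it is $(\bar P+2)$-Lipschitz in the uniform norm.

Use the losses of Section 4.4 with $b_j=b$, so that $\Lambda_0=\Lambda$. The $\Delta_j$ are bounded and have constant conditional variance. By the martingale invariance principle [Hall and Heyde, 1980], the path $\omega_J(t)=\Lambda^{-1/2}\sum_{j\le Jt}\Delta_j$ converges in law to standard Brownian motion $B$. Hence $\liminf_J\mathbb E\Psi(\omega_J)\ge\mathbb E\Psi(B)$.

Applying (9) with the maximizing comparator gives

$$\mathbb E\big[\mathrm{Reg}-\sqrt{2P_T\Lambda}\big]\ge\sqrt\Lambda\,\mathbb E\Psi(\omega_J)-\lambda(3+\bar P).$$

It therefore suffices to prove

$$\mathbb E\Psi(B)\ge(1-o(1))\sqrt{\tfrac23\ln\ln\bar P}\qquad(\bar P\to\infty).\tag{11}$$

**One scale.** For $h\le1$, let $z=h+B-L^++L^-$ be the reflection of $h+B$ in $[-h,h]$. Here $L^\pm$ increases only when $z=\pm h$. Let $L=L^+(1)+L^-(1)$, and let $K$ be the number of completed crossings between the two endpoints. Put

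$$y=z/h,\qquad\Xi(t)=\int_0^ty\,dB.$$

Itô's formula for $z^2$ gives $2hL=1+2h\,\Xi(1)+h^2-z(1)^2$. Thus $L\ge1/(2h)+\Xi(1)$ and $\mathbb EL\le1/h$.

Let $w$ be the distance from $z$ to the endpoint it touched last. Itô's formula shows that $w(1)^2+4h^2K$ has mean $1$, so $\mathbb EK\le1/(4h^2)$.

Let $v$ start at $1$ and change sign at the last contact with an endpoint before each crossing. Then $\mathrm{TV}(v)=2K$ and, as in (10), $\int v\,dB\ge L+2hK-2h$. Since $1/(2h)+2hK\ge\sqrt{4K}$,

$$\Psi(B)\ge\Xi(1)-2\qquad\text{whenever }2K\le\bar P.\tag{12}$$

**Many scales.** Let $k$ be the largest integer with $k^{7k}\le\bar P$, so that $\ln k\sim\ln\ln\bar P$. Use the scales $h_i=k^{-3i}$, $i\in[k]$, all driven by the same $B$.

By Markov's inequality, the probability that some $2K_i$ exceeds $\bar P$ is at most $k^{1-k}$. Also $\mathbb E\max_i\Xi_i(1)^2\le k$. So (12), $\Psi\ge0$ and Cauchy–Schwarz give

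$$\mathbb E\Psi(B)\ge\mathbb E\max_i\Xi_i(1)-O(1).\tag{13}$$

Let $Q_{ij}(t)=\int_0^ty_iy_j\,ds$ be the covariation matrix of $\Xi=(\Xi_1,\dots,\Xi_k)$. We show that $Q(1)$ is close to $I/3$.

For the diagonal, take $\chi(y)=y^4/6-y^2/3$. It has $\chi'(\pm1)=0$ and $\chi''/2=y^2-1/3$, so

$$d\chi(y_i)=h_i^{-1}\chi'(y_i)\,dB+h_i^{-2}(y_i^2-\tfrac13)\,dt.$$

Integrating gives $\mathbb E|Q_{ii}(1)-1/3|=O(h_i)$.

For $h_i<h_j$, take $\psi(y)=y^3/3-y$. It has $\psi'(\pm1)=0$ and $\psi''/2=y$, so

$$d\big(\psi(y_i)y_j\big)=\frac{y_iy_j}{h_i^2}\,dt+\frac{\psi'(y_i)}{h_ih_j}\,dt+\Big(\frac{\psi'(y_i)y_j}{h_i}+\frac{\psi(y_i)}{h_j}\Big)dB-\frac{\psi(y_i)}{h_j}\,d(L_j^+-L_j^-).$$

Integrating and using $\mathbb EL_j\le1/h_j$ gives $\mathbb E|Q_{ij}(1)|=O(h_i/h_j)$.

Every entry of $Q(1)-I/3$ thus has expected absolute value $O(k^{-3})$. With $\delta=k^{-1/2}$, the event $\mathcal E=\{\|Q(1)-I/3\|_{\rm op}<\delta\}$ has probability $1-O(\delta)$.

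**Comparison with a Gaussian vector.** Let $\Sigma=(1/3+\delta)I$. Let $\sigma$ be the first time that $\|Q(t)\|_{\rm op}=1/3+\delta$, or $1$ if there is no such time. Since $Q$ increases in the semidefinite order, $\sigma=1$ on $\mathcal E$.

For an independent standard Gaussian vector $\zeta$, put

$$Y=\Xi(\sigma)+(\Sigma-Q(\sigma))^{1/2}\zeta.$$

For each $\theta\in\mathbb R^k$, the process $\exp(\mathrm i\langle\theta,\Xi\rangle+\theta^\top Q\theta/2)$ stopped at $\sigma$ is a bounded martingale. Hence $\mathbb Ee^{\mathrm i\langle\theta,Y\rangle}=e^{-\theta^\top\Sigma\theta/2}$, that is, $Y\sim\mathcal N(0,\Sigma)$. Consequently

$$\mathbb E\max_iY_i=(1+o(1))\sqrt{\tfrac23\ln k}.$$

Given $B$, the coordinates of the added Gaussian term have variance at most $2\delta$ on $\mathcal E$, and at most $2$ always. Their expected maximum is $O((\sqrt\delta+\delta)\sqrt{\ln k})=o(1)$.

Finally, $\max_i\Xi_i(t)$ is a submartingale, so

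$$\mathbb E\max_i\Xi_i(1)\ge\mathbb E\max_i\Xi_i(\sigma)\ge(1-o(1))\sqrt{\tfrac23\ln k}.$$

Together with (13), this proves (11). ∎

## 5 Conclusion

On symmetric domains, when $P/R\to\infty$ and the regret is sublinear, the minimax dynamic regret with switching cost under total delay $S$ is asymptotic to

$$\sqrt{2RP\big(G^2(2S-T)+2\lambda GT\big)}.$$

One algorithm attains this value without knowing the delays or the path-length and without in-order arrivals. Not knowing the path-length adds a term of order $R\sqrt{\Lambda\ln\ln(P/R)}$, and this term is unavoidable.

We have not determined the exact constant of that term. The leading constant also remains open for domains that fail Assumption 4, for bounded $P/R$, and in the linear-regret regime. Under a maximum-delay constraint with $\lambda$ comparable to $Gd$, a gap of at most $\sqrt{5/4}$ remains.

## References

[Abernethy *et al.*, 2008] J. Abernethy, P. Bartlett, A. Rakhlin, and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. In *COLT*, 2008.

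[Cesa-Bianchi and Lugosi, 2006] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[Cesa-Bianchi *et al.*, 2017] N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. In *COLT*, 2017.

[Cutkosky, 2020] A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. In *ICML*, 2020.

[Feyzmahdavian *et al.*, 2014] H. R. Feyzmahdavian, A. Aytekin, and M. Johansson. A delayed proximal gradient method with linear convergence rate. In *IEEE MLSP*, 2014.

[Gaillard and Gerchinovitz, 2015] P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. In *COLT*, 2015.

[Hall and Heyde, 1980] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[Jacobsen *et al.*, 2026] A. Jacobsen, E. Esposito, H. Qiu, and M. Zhang. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740, 2026.

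[Korotin *et al.*, 2020] A. Korotin, V. V'yugin, and E. Burnaev. Adaptive hedging under delayed feedback. *Neurocomputing*, 397, 2020.

[Kusuoka, 1995] S. Kusuoka. Limit theorem on option replication cost with transaction costs. *Annals of Applied Probability*, 5, 1995.

[Łochowski and Miłoś, 2013] R. Łochowski and P. Miłoś. On truncated variation, upward truncated variation and downward truncated variation for diffusions. *Stochastic Processes and their Applications*, 123, 2013.

[McMahan and Streeter, 2014] B. McMahan and M. Streeter. Delay-tolerant algorithms for asynchronous distributed online learning. In *NeurIPS*, 2014.

[Qiu *et al.*, 2026] H. Qiu, A. Jacobsen, E. Esposito, and M. Zhang. Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory. arXiv:2602.06902, 2026.

[Quanrud and Khashabi, 2015] K. Quanrud and D. Khashabi. Online learning with adversarial delays. In *NeurIPS*, 2015.

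[Ryabchenko *et al.*, 2026] A. Ryabchenko, I. Attias, and D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.

[Wan *et al.*, 2025] Y. Wan, C. Yao, Y. Ma, M. Song, and L. Zhang. Non-stationary delayed online convex optimization: From full-information to bandit setting. arXiv:2305.12131. Preliminary version in *ICML*, 2024.

[Weinberger and Ordentlich, 2002] M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48, 2002.

[Yang *et al.*, 2025] S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang. Smoothed online convex optimization with delayed feedback. In *IJCAI*, 2025.

[Zhang *et al.*, 2018] L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. In *NeurIPS*, 2018.

[Zhang *et al.*, 2021] L. Zhang, W. Jiang, S. Lu, and T. Yang. Revisiting smoothed online learning. In *NeurIPS*, 2021.

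[Zhang *et al.*, 2026] L. Zhang, L. He, W. Jiang, and S. Lu. Revisiting smoothed online learning: Competitive ratio, dynamic regret with switching cost, and best of both worlds. arXiv:2610.24370, 2026.

[Zhao *et al.*, 2023] P. Zhao, Y.-H. Yan, Y.-X. Wang, and Z.-H. Zhou. Non-stationary online learning with memory and non-stochastic control. *Journal of Machine Learning Research*, 24, 2023.

[Zinkevich, 2003] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
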